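# The Price of Diagonal Recurrence on Solvable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of Mamba and adaptive unitary (AUSSM) layers recognize every solvable regular language, but the known proof gives no polynomial bound on their size. We study what it costs to keep the recurrence diagonal when one model must be correct at every input length.

Against automata, the cost is polynomial. Every nondeterministic automaton with a solvable language compiles in polynomial time into a hybrid with ReLU position-wise networks and polynomially many parameters. A hybrid of polynomial size also exists for every solvable language whose indicator function is computed exactly by one dense linear recurrence with a linear readout.

Against two layers, the cost is exponential. We construct star-free languages $L_R$ recognized by a network with a fixed number of parameters, each of $O(\log R)$ bits, whose transitions are permutation matrices. Every diagonal state space model for $L_R$ needs $\Omega(R)$ state dimensions. This bound is unconditional. It holds in exact arithmetic, at any depth and with any real weights, provided that the position-wise maps are definable in an o-minimal structure. Standard activations and bounded rotation angles meet this condition.

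## 1 Introduction

State space models (SSMs) such as Mamba [2] owe their efficiency to diagonal transitions. The resulting loss is usually measured by the class of languages that remain recognizable. At finite precision, non-negative transitions reach only the star-free languages [3]. Karuvally et al. [1] added input-dependent rotations and proved that the resulting Mamba+AUSSM hybrids recognize every solvable regular language. Under a standard complexity assumption, diagonal models at logarithmic precision recognize no other regular languages [4].

This suggests that diagonal recurrence suffices for solvable tasks, and that non-commuting transitions matter only for non-solvable ones. Both conclusions leave out the size of the model. The proof in [1] uses the Krohn–Rhodes theorem [7], and the quantitative versions of that argument in the literature give networks of exponential width [5, 8].

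In this work we show that the first conclusion survives a count of parameters and the second does not.

**Automata compile into small hybrids (Theorem 1).** The polynomial bound covers all parameters, including the position-wise networks. The difficulty is that the algebraic structure of an automaton is expensive to compute. Our hybrid computes it while reading. Unitary layers provide a slow clock, Mamba layers evaluate quantified Boolean formulas between its ticks, and a product tree accounts for the letters that arrive meanwhile.

**Non-commuting transitions save exponentially on star-free languages (Theorem 2).** The task is to detect overflow in a fixed set of integer registers that are permuted and incremented. The permutations form the group $A_5$, yet the syntactic monoid of the task contains no nontrivial group. A dense layer uses the hidden group directly. A diagonal model must pay in proportion to the range of the registers.

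| Description of a solvable language | Smallest hybrid |
|---|---|
| Automaton with $n$ states, possibly nondeterministic | $\mathrm{poly}(n,\lvert\Sigma\rvert)$ |
| One dense layer of dimension $n$ with an exact linear readout | $\mathrm{poly}(n,\lvert\Sigma\rvert)$ |
| Two layers, one of them dense, described by $b$ bits | can be $2^{\Omega(b)}$ |

Appendix A discusses earlier work. Appendices B–E contain the complete proofs.

## 2 Background and Motivation

A regular language is *solvable* if every subgroup of its syntactic monoid is solvable. It is *star-free* exactly when all these subgroups are trivial.

An SSM embeds each letter $\sigma_t\in\Sigma$ as a real vector $u_t$ and applies a stack of blocks
$$
v_t=\operatorname{RMSNorm}(u_t),\qquad x_t=A(v_t)\,x_{t-1}+B(v_t),\qquad u'_t=u_t+\phi(x_t,v_t).
$$
It accepts a nonempty word if a designated coordinate of the final vector is positive. Its *state dimension* is the total number of coordinates of the states $x_t$ in all blocks.

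In a *Mamba block*, $A$ is diagonal with entries in $[0,1]$. In an *AUSSM block*, $A$ is diagonal with entries of modulus one and $B$ is constant. A *hybrid* uses both kinds. In a *dense block*, $A$ is unrestricted.

The upper bounds use a narrow class of networks, and the lower bound applies to a broad one.

**Definition 1 (Explicit SSM).** All weights are rational. The maps $A$ and $B$ are affine, except that Mamba entries are clipped to $[0,1]$ and AUSSM entries have the form $\exp(2\pi i\,\theta(v))$ with $\theta$ affine. Each $\phi$ is a ReLU network with two hidden layers. The *size* is the number of parameters.

**Definition 2 (Tame diagonal SSM).** Each $A$ is diagonal with arbitrary complex entries. The maps $A,B,\phi$ are definable, with arbitrary real parameters, in one o-minimal expansion of the real field.

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [22]. It defines every finite composition of arithmetic operations, comparisons, roots, $\exp$, $\log$, and sine and cosine on bounded intervals. Normalization bounds the angles of an AUSSM block. So hybrids with ReLU, SiLU or softplus activations are tame, however large their position-wise networks are. Some such restriction is needed, since one real coordinate can store the whole input.

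## 3 Polynomial-Size Hybrids

*How many parameters does a hybrid need to simulate a solvable automaton?*

### 3.1 Cascade Circuits

A *cascade circuit* is an acyclic circuit whose wires carry bit sequences indexed by $t=1,2,\dots$. Besides constants and NAND gates, it has three kinds of gate.

- $\operatorname{Delay}(z)(t)=z(t-1)$, with value $0$ at $t=1$.
- $\operatorname{Latch}(c,z)(t)=z(s)$ for the last $s\le t$ with $c(s)=1$, with value $0$ if there is no such $s$.
- $\operatorname{Count}_p(z_1,\dots,z_k)(t)=1$ exactly when $\sum_{s\le t}\sum_i z_i(s)\equiv0\pmod p$.

Its size is the number of gates and connections plus the sum of its moduli.

**Lemma 1.** *A cascade circuit of size $s$ converts in polynomial time into an explicit hybrid of size $\mathrm{poly}(s)$ with weights of $O(\log s)$ bits. On inputs of length $T$, arithmetic with $O(\log(sT))$ bits gives the exact output.*

*Proof sketch.* Delays and latches become Mamba blocks, and counters become AUSSM blocks. See Appendix B. ∎

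### 3.2 Computing the Decomposition While Reading

Let $\mathbb K$ be the Boolean semiring or the field $\mathbb F_2$. A *representation* of $L$ of dimension $n$ consists of matrices $\mu(\sigma)\in\mathbb K^{n\times n}$ and vectors $\alpha,\beta$ such that $\alpha\mu(w)\beta$ is the indicator of $w\in L$. A Boolean representation is a nondeterministic automaton.

Let $S$ be the monoid generated by the matrices $\mu(\sigma)$. Write $X\equiv Y$ if $\alpha UXV\beta=\alpha UYV\beta$ for all $U,V\in S$. Then $M=S/{\equiv}$ is the syntactic monoid of $L$. The representation is *admissible* if every subgroup of $M$ is solvable and its order has no prime factor above $n+1$.

We first allow *oracle gates*. Such a gate applies a fixed polynomial-space algorithm to the representation and to the current values of its input wires.

**Lemma 2.** *From a representation one can build, in polynomial time, a cascade circuit with oracle gates that reads matrices $x_1,x_2,\ldots\in S$. If the representation is admissible, its output at step $k$ is a matrix of $S$ equivalent to $x_1\cdots x_k$.*

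*Proof sketch.* The circuit repeatedly replaces blocks of letters by their products. Each round moves the letters into a smaller ideal of $M$, and $O(n^2)$ rounds exhaust all ideals. See Appendix C.3. ∎

**Lemma 3.** *Lemma 2 holds without oracle gates.*

*Proof sketch.* Group the input into epochs of exponential length and run the oracle circuit on the products of the epochs. One epoch is long enough to answer an oracle query by exhaustive search. The circuit then lags by polynomially many epochs, whose products are stored and multiplied in. See Appendix C.4. ∎

**Theorem 1 (Polynomial size).**

1. *A polynomial-time algorithm converts any $n$-state nondeterministic automaton over $\Sigma$ into an explicit hybrid of size $\mathrm{poly}(n,|\Sigma|)$. If the language of the automaton is solvable, the hybrid recognizes it at all lengths.*
2. *Suppose that a real recurrence $x_t=A(\sigma_t)x_{t-1}+B(\sigma_t)$ of dimension $n$ has a linear readout equal to $1$ on $L$ and $0$ elsewhere. If $L$ is solvable, an explicit hybrid of size $\mathrm{poly}(n,|\Sigma|)$ recognizes it at all lengths.*

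*In both cases the weights have $O(\log(n|\Sigma|))$ bits, and $O(\log(n|\Sigma|T))$ bits of precision suffice at length $T$.*

*Proof sketch.* Both hypotheses give an admissible representation. Apply Lemmas 3 and 1. See Appendix C.5. ∎

To track the state of a deterministic automaton with a solvable transition monoid, apply part 1 with each state in turn as the accepting state.

## 4 An Exponential Gap to Non-Commuting Recurrence

*Can a non-solvable group help to recognize a language that does not contain one?*

### 4.1 The Overflow Languages

**Lemma 4.** *There is a nontrivial, finitely generated, torsion-free, perfect group $\Gamma$ with a free abelian normal subgroup $Z$ such that $\Gamma/Z\cong A_5$. For some $d$, it acts freely on $\mathbb Z^d$ by affine maps whose linear parts are permutation matrices, and $Z$ acts by translations.*

The proof is in Appendix D. Fix a finite generating set $\Sigma=\Sigma^{-1}$ of $\Gamma$ with $1\notin\Sigma$, and let $\Gamma$ act on the right. A word over $\Sigma$ drives the recurrence
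$$
h_0=0,\qquad h_t=h_{t-1}\cdot\sigma_t=A_{\sigma_t}h_{t-1}+B_{\sigma_t},\tag{1}
$$
with permutation matrices $A_\sigma$ and integer vectors $B_\sigma$. Define
$$
L_R=\{\,w\in\Sigma^*:\ \|h_t\|_\infty\le R\text{ for all }t\le|w|\,\}.
$$

### 4.2 The Lower Bound

A *system* is a compact Hausdorff space $\mathcal T$ with a base point $o$ and a continuous map $q\mapsto q\sigma$ for each letter. An *extension* $\mathcal T'\to\mathcal T$ is a continuous map that commutes with the letters and preserves base points. We use two kinds.

- An extension is *ordered* if $\mathcal T'$ has a closed relation $\le$ that is preserved by the letters, relates only points in a common fiber, and linearly orders each fiber.
- It is *circular* if $\mathcal T'=\mathcal T\times S^1$ and $(p,\zeta)\sigma=(p\sigma,a_\sigma(p)\zeta)$ for continuous maps $a_\sigma:\mathcal T\to S^1$.

**Lemma 5.** *Every tame diagonal SSM of state dimension $m$ gives a system built from a point by $4(m+1)$ ordered or circular extensions. This system has a clopen subset that contains $ow$ exactly when $w$ is accepted or empty.*

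*Proof sketch.* Split each complex coordinate into a phase and two monotone real coordinates. Compactify by passing to ultrafilters of definable sets. O-minimality makes the fibers linearly ordered. See Appendix E.1. ∎

Let $|g|$ denote word length in $\Gamma$. Let $W(g,\rho)$ be the set of words with value $g$ all of whose prefixes have values of length at most $\rho$. For an ultrafilter $U$ on $\Sigma^*$, write $qU=\lim_{w\to U}qw$.

**Definition 3.** A system is *$\rho$-blind* if there are ultrafilters $U_0\ni W(1,\rho)$ and $U_\sigma\ni W(\sigma,\rho)$, for $\sigma\in\Sigma$, such that the point $p=oU_0$ satisfies $pU_\sigma=p$ for all $\sigma$.

Informally, every generator can be executed unnoticed by taking a detour of radius $\rho$. The detour may be arbitrarily long.

**Lemma 6.** *There is a constant $C$, depending only on $\Gamma$ and $\Sigma$, such that every ordered or circular extension of a $\rho$-blind system is $(\rho+C)$-blind.*

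*Proof sketch.* A circular extension cannot see commutators, and $\Gamma$ is perfect. An ordered extension that kept track of $\Gamma$ would make it act on a linear order, which is impossible. The detours grow only additively because they are rebuilt at each stage to have the same values in $\Gamma$. See Appendix E.2. ∎

**Theorem 2 (Exponential gap).** *The languages $L_R$, for integers $R\ge1$, are star-free and have the following properties.*

1. *An explicit SSM with two blocks recognizes $L_R$. The first block has permutation matrices as transitions, and the second is a Mamba block with one state coordinate. The size does not depend on $R$, and the weights have $O(\log R)$ bits.*
2. *Every tame diagonal SSM that recognizes $L_R$ at all lengths in exact arithmetic has state dimension $\Omega(R)$. The implied constant depends only on $\Gamma$, its action and $\Sigma$.*

*Proof sketch.* The first block runs (1), and the second records overflows. By Lemmas 5 and 6, a diagonal model of dimension $m$ is $O(m)$-blind. If this radius is small compared with $R$, the input can leave the box unnoticed. See Appendix E.3. ∎

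The language $L_R$ has an automaton with $O(R^d)$ states. So Theorems 1 and 2 together show that its smallest explicit hybrid has size $R^{\Theta(1)}$.

## 5 Discussion

Diagonal hybrids are as compact as nondeterministic automata, up to a polynomial, throughout the solvable languages. The same is true against one dense layer with an exact linear readout. Adding thresholds and a single Mamba coordinate to the dense layer changes the answer from polynomial to exponential.

The first block in Theorem 2 is orthogonal, so it has the stability that motivates AUSSM. What it gives up is simultaneous diagonalizability. That assumption therefore has a cost even on star-free languages, which Mamba can recognize in principle.

**Limitations.** Both theorems concern correctness at every length. Up to a fixed length $T$, a product tree with $O(\log T)$ levels suffices, so the gap appears only on very long inputs. The polynomial in Theorem 1 has high degree, and the construction uses ReLU units and transition entries equal to $0$ and $1$. The constant in Theorem 2 comes from a compactness argument. That theorem does not cover unbounded rotation angles or models that rely on rounding errors. We prove nothing about training.

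## References

[1] A. Karuvally, F. Nowak, T. A. Keller, C. Amo Alonso, T. J. Sejnowski, H. T. Siegelmann. Bridging expressivity and scalability with adaptive unitary SSMs. arXiv:2507.05238, 2025.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

[3] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS, 2024.

[4] W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.

[5] R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[6] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. ICLR, 2026.

[7] K. Krohn, J. Rhodes. Algebraic theory of machines I. Trans. AMS 116, 1965.

[8] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.

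[9] O. Maler, A. Pnueli. Tight bounds on the complexity of cascaded decomposition of automata. 1990.

[10] I. Jecker. A Ramsey theorem for finite monoids. STACS, 2021.

[11] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC, 1973.

[12] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS 4, 1970.

[13] C. Leiserson, J. Saxe. Retiming synchronous circuitry. Algorithmica 6, 1991.

[14] I. Simon. Factorization forests of finite height. Theoret. Comput. Sci. 72, 1990.

[15] T. Colcombet. Factorisation forests for infinite words. FCT, 2007.

[16] J. Rhodes, B. Steinberg. *The q-theory of Finite Semigroups*, Appendix A. Springer, 2009.

[17] R. Brualdi, H. Ryser. *Combinatorial Matrix Theory*. Cambridge, 1991.

[18] J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge, 2011.

[19] L. Auslander, M. Kuranishi. On the holonomy group of locally Euclidean spaces. Ann. Math. 65, 1957.

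[20] D. W. Morris. Amenable groups that act on the line. Algebr. Geom. Topol. 6, 2006.

[21] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[22] L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. Ann. Math. 140, 1994.

[23] N. Hindman, D. Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, 1998.

[24] L. Newelski. Topological dynamics of definable group actions. J. Symb. Logic 74, 2009.

[25] R. Ellis, S. Glasner, L. Shapiro. Proximal-isometric (PI) flows. Adv. Math. 17, 1975.

[26] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS 38, 1989.

[27] F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.

[28] Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.

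[29] P. Bergsträßer, R. Cotterell, A. W. Lin. Transformers are inherently succinct. arXiv:2510.19315, 2025.

[30] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

[31] S. Margolis, M. Sapir, P. Weil. Closed subgroups in pro-V topologies and the extension problem for inverse automata. Int. J. Algebra Comput. 11, 2001.

## A Related Work

### A.1 Size of Cascade Constructions

The simulation of latches, delays and counters by SSM layers comes from [1, 3]. Liu et al. [8] simulate solvable automata by transformers of polynomial depth, with a width bound exponential in the number of states. The Householder construction of [5] is exponential in both width and depth.

Maler and Pnueli [9] prove an exponential lower bound on the number of joint states of a cascade. This is consistent with Theorem 1, which bounds the number of components and the logic connecting them. Succinctness has also been used to compare transformers with other models [29].

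Our segments are the smooth words from the theory of factorization forests [14, 15]. The number of rounds is controlled by Jecker's bound on chains of idempotents [10]. Oracle removal combines the usual exhaustive evaluation of quantified formulas [11] with pipelining [13].

### A.2 Lower Bounds for Diagonal Recurrence

Shakerinava et al. [6] show that, at finite precision, $k$ complex diagonal layers track a group exactly when its derived length is at most $k$. Related criteria for triangular and orthogonal layers appear in [28], and [27] shows how such results depend on the arithmetic. Those criteria use groups that occur in the task. The syntactic monoids in Theorem 2 contain none.

Commutators are the classical tool for exploiting non-solvability [26]. Extending partial permutations to groups of a prescribed kind is studied in [31]. Definable dynamics on type spaces is due to Newelski [24], and our towers resemble the proximal-isometric towers of [25]. O-minimality as a description of neural networks appears in [30]. Separating the phase of a coordinate is the separable kernel idea of [1].

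## B Cascade Circuits

**Proof of Lemma 1.** Give each wire a coordinate of the residual stream, and store a bit $z$ as $2z-1$. The embedding writes the input wires and sets all other coordinates to $-1$. Process the gates in topological order. The block for a gate adds twice the gate's output to its coordinate. All coordinates are always $\pm1$, so RMSNorm acts as the identity.

Let $\operatorname{ramp}(y)=1-\operatorname{ReLU}(1-\operatorname{ReLU}(y))$, which clips $y$ to $[0,1]$.

- *NAND.* Output $\operatorname{ramp}(2-z-z')$.
- *Latch.* First compute $w=c\wedge z$. Then use $x_t=(1-c_t)x_{t-1}+w_t$ with $x_0=0$.
- *Delay.* Use $x_t=x_{t-1}/4+z_t$ with $x_0=0$. Then $x_t-z_t$ lies in $[0,1/12]$ if $z_{t-1}=0$, and in $[1/4,1/3]$ otherwise. Output $\operatorname{ramp}(24(x_t-z_t)-3)$.
- *Counter.* Use $x_t=\exp(2\pi i\sum_jz_j(t)/p)\,x_{t-1}$ with $x_0=1$. Then $\Re x_t=1$ when the count is divisible by $p$, and otherwise $\Re x_t\le\cos(2\pi/p)\le1-8/p^2$. Output $\operatorname{ramp}(3+p^2(\Re x_t-1)/2)$.

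With $b$-bit arithmetic, a delay has error $O(2^{-b})$, and a counter has error $T\,\mathrm{poly}(s)\,2^{-b}$. For $b=O(\log(sT))$ with a sufficiently large constant, their ramps stay saturated. Every wire is then exact. ∎

We use the following constructions freely. Negations give a delay or latch any desired initial value. A counter can test any residue, by adding copies of the wire $\neg\operatorname{Delay}(1)$ to its inputs.

For a wire $e$, call the times with $e=1$ *events*, and put
$$\operatorname{Prev}_e(z)=\operatorname{Delay}(\operatorname{Latch}(e,z)).$$
This is the value of $z$ at the last strictly earlier event. To *clock* a circuit by $e$, replace $\operatorname{Delay}$ by $\operatorname{Prev}_e$, and conjoin $e$ to every latch control and counter input. At the $k$th event, the clocked circuit has the values that the original has at step $k$ on the subsequence of events. Its outputs can be held between events by latches.

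## C Polynomial-Size Hybrids

Put $\ell=n^2$, so that $|M|\le|S|\le2^\ell$. We identify a matrix with its class in $M$ when no confusion arises.

### C.1 Finite Monoids

Write $x\le_{\mathcal J}y$ if $x\in MyM$. Green's relations $\mathcal J,\mathcal R,\mathcal L$ mean that two elements generate the same two-sided, right or left ideal, and $\mathcal H=\mathcal R\cap\mathcal L$. We use three standard facts about finite monoids [16].

- **(G1)** If $xy\,\mathcal J\,x$ then $xy\,\mathcal R\,x$. If $xy\,\mathcal J\,y$ then $xy\,\mathcal L\,y$.
- **(G2)** If $x\,\mathcal J\,xy\,\mathcal J\,y$, then the $\mathcal R$-class of $x$ contains an idempotent.
- **(G3)** The $\mathcal H$-class of an idempotent $e$ is a group. It acts freely by left multiplication on the $\mathcal R$-class of $e$, and its orbits are the $\mathcal H$-classes.

For idempotents, write $f<e$ if $ef=fe=f\ne e$. Put $h=(n^2+n+2)/2$.

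**Fact 1** ([10], Theorem 2). *A chain of idempotent Boolean $n\times n$ matrices under $<$ has at most $h$ elements.*

The same holds over $\mathbb F_2$, where rank decreases strictly along a chain.

**Lemma 7.** *If $e_1>_{\mathcal J}\dots>_{\mathcal J}e_k$ are idempotents of $M$, then $k\le h$.*

*Proof.* Suppose that $e>_{\mathcal J}f$ are idempotents, and write $f=set$. Then $etfse$ is an idempotent that is $\mathcal J$-equivalent to $f$ and lies strictly below $e$ under $<$. Repeating this gives a chain $f_1>\dots>f_k$ in $M$.

Lift $f_1$ to an idempotent $F_1\in S$. Given $F_i$ and any preimage $X$ of $f_{i+1}$, let $F_{i+1}$ be the idempotent power of $F_iXF_i$. It maps to $f_{i+1}$, so $F_{i+1}<F_i$. Apply Fact 1. ∎

Membership in $S$, or in the submonoid generated by a list of matrices, is reachability in a graph with $2^\ell$ vertices. It is decidable in polynomial space [12]. Polynomial space also permits quantifying over strings of polynomial length, counting them, and finding the least one with a given property. Oracle gates can therefore decide $\equiv$ and Green's relations, and select least elements of $M$ in lexicographic order. On malformed arguments they return zero.

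### C.2 Packers

A *packer* reads $x_1,x_2,\ldots\in S$ and cuts this sequence into consecutive nonempty blocks, the last of which may be infinite. It has a flag wire and two outputs with values in $S$.

- At the $j$th flagged step, the $j$th block has been read completely, and the first output *emits* its product.
- At every step, the second output, called the *residual*, is the product of the letters read but not yet emitted.

Products are taken up to $\equiv$, and the empty product is the identity.

Packers compose. Clock the second packer by the flag of the first and feed it the emitted products. The new residual is the held residual of the second times the residual of the first.

The *doubler* emits $x_{k-1}x_k$ at each even step $k$. Its residual is $x_k$ at odd steps and the identity at even steps. It needs one parity counter, delays and a matrix multiplication circuit.

Call a pair $(x,y)$ *smooth* if $x\,\mathcal J\,xy\,\mathcal J\,y$. Cutting the input between the two letters of every non-smooth adjacent pair divides it into *segments*.

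**Lemma 8.** *For an admissible representation, there is a packer with oracle gates whose blocks are the segments. It can be built in polynomial time.*

*Proof.* An oracle gate detects the start of a segment, and latches store its first letter $x_a$. It suffices to compute $P_k=x_a\cdots x_k$ throughout the segment. This is the residual, and its delayed value is emitted when the next segment starts.

If the $\mathcal R$-class of $x_a$ has no idempotent, the segment has one letter by (G2), and we return $x_a$. Otherwise let $e$ be the least idempotent in that class, and let $G$ be its $\mathcal H$-class.

We claim that $P_k\,\mathcal L\,x_k$. This is clear for $k=a$. Inductively, $P_k=P_{k-1}x_k\,\mathcal L\,x_{k-1}x_k\,\mathcal L\,x_k$, by (G1). Hence $P_k\,\mathcal J\,x_a$, and (G1) gives $P_k\,\mathcal R\,x_a$. By (G3), the orbit $GP_k$ is the intersection of the $\mathcal R$-class of $x_a$ and the $\mathcal L$-class of $x_k$. An oracle can find its least element.

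Choose a series $G=G_0\ge G_1\ge\dots\ge G_\ell=\{e\}$ as follows. If $G_i$ is nontrivial, let $G_{i+1}$ be generated by the first $\ell$-tuple that generates a normal subgroup of prime index $p_i$ in $G_i$. Such a subgroup exists by solvability, and $p_i\le n+1$. Let $\chi_i:G_i\to\mathbb Z/p_i$ have kernel $G_{i+1}$ and send the least element outside the kernel to $1$. Every subgroup has at most $\ell$ generators, so an oracle can recompute all these objects from $x_a$.

Let $s_i(k)$ be the least element of $G_iP_k$. We have computed $s_0(k)$, and $s_\ell(k)=P_k$. We now obtain $s_{i+1}$ from $s_i$. If $G_i$ is trivial they are equal, so assume that it is not.

Write $P_k=g_ks_i(k)$ with $g_k\in G_i$. An oracle finds the unique $c_k\in G_i$ satisfying
$$
x_a=c_a\,s_i(a),\qquad s_i(k-1)\,x_k=c_k\,s_i(k)\quad(k>a).
$$
These elements exist because $c_a=g_a$ and $c_k=g_{k-1}^{-1}g_k$ satisfy the equations. They are unique by freeness. It follows that
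$$
\chi_i(g_k)=\sum_{j=a}^k\chi_i(c_j).
$$

For each prime $p\le n+1$, keep a running sum modulo $p$. At step $k$ add $\chi_i(c_k)$ if $p=p_i$, and add zero otherwise. Latch the preceding value of each sum whenever a segment starts. Subtraction then gives $\chi_i(g_k)$. Finally, an oracle finds the least element of
$$
G_{i+1}P_k=\{g\,s_i(k):g\in G_i,\ \chi_i(g)=\chi_i(g_k)\}.
$$
Stage $i+1$ reads only the input and earlier stages, so the circuit is acyclic. It has $\ell$ stages of polynomial size. ∎

### C.3 Proof of Lemma 2

Define ideals
$$
I_0=M,\qquad I_{j+1}=\{x:\ x<_{\mathcal J}e\text{ for some idempotent }e\in I_j\}.
$$
Every nonempty ideal contains an idempotent. So Lemma 7 gives $I_h=\varnothing$.

A *round* is the composition of $\ell$ doublers, the packer of Lemma 8, and one more doubler. We show that a round turns letters of $I_j$ into letters of $I_{j+1}$.

The first $\ell$ doublers emit products of $2^\ell\ge|M|$ letters. Among the prefixes of such a block, including the empty one, two have the same product $P$. Thus $P=Pz$ for some $z\in I_j$, and so $P=Pe$ for the idempotent power $e$ of $z$. Every letter entering the segment packer is therefore $\mathcal J$-below an idempotent of $I_j$.

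The last doubler multiplies two consecutive segments. Their product has a factor $xy$ with $(x,y)$ non-smooth. Hence it lies strictly $\mathcal J$-below $x$ or $y$, and it belongs to $I_{j+1}$.

The composition of $h$ rounds can never emit a letter. Its residual is therefore the product of the entire input. ∎

### C.4 Proof of Lemma 3

Let $\mathcal C$ be the circuit of Lemma 2, with $s$ gates. By the Stockmeyer–Meyer reduction [11], each oracle bit can be written, in polynomial time, as
$$
F(q)=Q_\nu b_\nu\cdots Q_1b_1\ \varphi(q,b_1,\dots,b_\nu).
$$
Here $q$ lists the inputs of the gate, each $Q_j$ is a Boolean quantifier, and $\varphi$ is a Boolean formula. After padding, one polynomially bounded $\nu$ serves for all gates.

*Epochs.* Pass the input through $\nu$ doublers. The flag $e_j$ after $j$ doublers marks the multiples of $2^j$, with $e_0=1$. The last doubler emits the products $y_1,y_2,\dots$ of consecutive *epochs* of length $2^\nu$.

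*Answering a query in one epoch.* The wire $b_j=\operatorname{Prev}_{e_{j-1}}(\neg e_j)$ carries the binary digit of $t-1$ with weight $2^{j-1}$. Suppose that $q$ is constant during an epoch. Put $v_0=\varphi(q,b)$ and
$$
v_j=\operatorname{Latch}(e_{j-1}\wedge\neg e_j,\ v_{j-1})\ \circ_j\ v_{j-1},
$$
where $\circ_j$ is $\wedge$ if $Q_j=\forall$ and $\vee$ otherwise.

Consider a multiple $t$ of $2^j$ in this epoch. The latch holds $v_{j-1}(t-2^{j-1})$. At that earlier time $b_j$ was $0$, whereas now it is $1$, and the higher digits agree. By induction, $v_j(t)$ equals $Q_jb_j\cdots Q_1b_1\,\varphi$ at the current higher digits. So $v_\nu=F(q)$ at the end of the epoch.

*Pipelining.* Number the gates of $\mathcal C$ from $1$ to $s$ in topological order, and give its input wires the number $0$. We arrange that, at the end of epoch $k+i$, gate $i$ produces its step-$k$ value on the input $y_1,y_2,\dots$.

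Pass an argument coming from number $i'<i$ through $i-i'$ copies of $\operatorname{Prev}_{e_\nu}$. It is then constant throughout epoch $k+i$ and has the required value. Replace each oracle gate by the evaluator above. Clock each other gate $i$ by $e_\nu\wedge\operatorname{Prev}_{e_\nu}^{\,i}(1)$, so that it ignores the first $i$ epochs. The claim follows by induction on $i$. Delay all outputs to the common lag $s$.

*Restoring the present.* After $k$ complete epochs, we hold $y_1\cdots y_{k-s}$, taken to be the identity if $k\le s$. A shift register, initialized with identities, holds the last $s$ emitted letters. Multiply the held product by these letters and then by the residual of the doublers. The result is equivalent to the product of the whole input. Every step of the construction takes polynomial time. ∎

### C.5 Proof of Theorem 1

Given an admissible representation, feed $\mu(\sigma_t)$ to the circuit of Lemma 3. Compute $\alpha X\beta$ from its output $X$, and apply Lemma 1. It remains to check admissibility.

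*Part 1.* Suppose that a subgroup of $M$ has an element of prime order $p$, with preimage $X\in S$. The eventual period of the powers of $X$ is divisible by $p$. For a Boolean matrix, this period is the least common multiple of the periods of the strongly connected components that contain a cycle [17]. Each of these is at most $n$. Hence $p\le n$.

*Part 2.* The Hankel matrix $H(u,v)=[uv\in L]$ has real rank at most $n+1$. Its rational rank is the same. Its rank over $\mathbb F_2$ is no larger, since an odd minor is nonzero.

Over any field, a series of Hankel rank $r$ has a representation of dimension $r$. In this minimal representation, two words have the same matrix exactly when the series does not distinguish them in any context [18]. So $L$ has an $\mathbb F_2$-representation that can be padded to dimension $n+1$. Also, $M$ embeds in the rational matrices of dimension at most $n+1$.

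A group element of prime order $p$ is then a rational matrix $X$ with $X^{p+1}=X\ne X^2$. It has a primitive $p$th root of unity as an eigenvalue, which forces $p-1\le n+1$. The padded representation is admissible. ∎

## D The Hidden Group

**Proof of Lemma 4.** Map the free group $F$ of rank two onto $A_5$, with kernel $N$. Following [19], put $\hat\Gamma=F/[N,N]$ and $\hat Z=N/[N,N]$. The group $\hat Z$ is free abelian of finite rank.

Suppose that $g\in\hat\Gamma$ has finite order. Let $F_1\le F$ be the preimage of $\langle g\rangle\hat Z$. The map from $F_1/[N,N]$ to the cyclic group $F_1/N$ factors through the abelianization of $F_1$. This abelianization is torsion-free, because $F_1$ is free. So $g\in\hat Z$, and hence $g=1$.

Let $\Gamma=[\hat\Gamma,\hat\Gamma]$ and $Z=\Gamma\cap\hat Z$. Since $A_5$ is perfect, $\hat\Gamma=\Gamma\hat Z$ and $\Gamma/Z\cong A_5$. In particular, $\Gamma$ is nontrivial, torsion-free and finitely generated.

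To see that $\Gamma$ is perfect, work modulo $[\Gamma,\Gamma]$. There $\Gamma$ and $\hat Z$ are abelian normal subgroups whose product is the whole group. So $\Gamma=[\Gamma,\hat Z]$ lies in their intersection, which is central. It follows that $\Gamma=[\Gamma,\hat Z]=1$ in this quotient.

The Kaloujnine–Krasner theorem embeds any extension of $Z$ by $A_5$ in the wreath product $Z\wr A_5$, compatibly with the maps to $A_5$. This wreath product is $\mathbb Z^d\rtimes A_5$, with $A_5$ permuting coordinates. Nonzero elements of $Z$ act as nonzero translations. A point stabilizer therefore meets $Z$ trivially, so it is finite and hence trivial. ∎

We need two further properties of $\Gamma$.

**Lemma 9.** *A submonoid $H$ that generates $\Gamma$ as a group equals $\Gamma$.*

*Proof.* The image of $H$ in the finite group $A_5$ is all of $A_5$. Choose coset representatives $h_1=1,h_2,\dots,h_{60}$ in $H$, and write $Z$ additively. The transfer homomorphism $\Gamma\to Z$ is trivial, because $\Gamma$ is perfect. So $\sum_ih_izh_i^{-1}=0$ for all $z\in Z$.

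If $z\in H\cap Z$, then $h_izh_i^{59}=h_izh_i^{-1}+h_i^{60}$ lies in $H\cap Z$. Summing over $i\ge2$ gives $b-z\in H$, where $b=\sum_{i\ge2}h_i^{60}\in H\cap Z$. Replacing $z$ by $z+b$ gives $-z\in H$. Thus every $g\in H$ has its inverse $g^{59}(g^{60})^{-1}$ in $H$. ∎

**Fact 2** ([20]). *Every nontrivial, finitely generated, left-orderable amenable group has an infinite cyclic quotient.*

A group acting faithfully by automorphisms of a linear order is left-orderable. Every quotient of $\Gamma$ is finitely generated, amenable and perfect. So every action of $\Gamma$ by automorphisms of a linear order is trivial. The next lemma is a finite version of this statement. Let $\mathcal B_c=\{g:|g|\le c\}$.

**Lemma 10.** *There is an integer $c\ge1$ with the following property. Let $J_g=[l_g,r_g]$, for $g\in\mathcal B_c$, be nonempty intervals in a linear order. Suppose that*
$$
l_g\le r_h\ \Longrightarrow\ l_{g\sigma}\le r_{h\sigma}\qquad\text{whenever }\sigma\in\Sigma\text{ and }g,h,g\sigma,h\sigma\in\mathcal B_c.
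$$
*Then $\{hg^{-1}:J_g\cap J_h\ne\varnothing\}$ generates $\Gamma$ as a group.*

*Proof.* Write $g\prec h$ if $r_g<l_h$. This is a strict partial order, and $g,h$ are incomparable exactly when their intervals meet. Since $\Sigma=\Sigma^{-1}$, the hypothesis gives $g\prec h\iff g\sigma\prec h\sigma$ within the ball.

Suppose that there is a counterexample for every $c$. Along a subsequence, these orders converge pointwise to a strict partial order $\prec$ on $\Gamma$ that is invariant under right multiplication. Let $H$ be generated by the elements $hg^{-1}$ with $g,h$ incomparable. The connected components of the incomparability graph are the cosets $Hg$.

These components are linearly ordered by $\prec$. Indeed, suppose that $g\prec h$ lie in different components and that $h'$ is incomparable with $h$. Then $h'$ is comparable with $g$, and $h'\prec g$ would imply $h'\prec h$. So $g\prec h'$. The same argument applies with the two sides exchanged.

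The group $\Gamma$ acts transitively on this linear order, so there is only one component and $H=\Gamma$. Finitely many incomparable pairs then suffice to generate $\Gamma$. They are incomparable in all late members of the subsequence, a contradiction. ∎

## E The Exponential Gap

### E.1 Proof of Lemma 5

*Scalar components.* Add one coordinate that stores the last letter and has a special value at time $0$. Acceptance is then a definable property of the state, and we declare the initial state accepting. List the $m+1$ coordinates in the order of the blocks. Each one evolves as $x'=ax+b$, where $a$ and $b$ are definable functions of the letter and the old values of earlier coordinates. This form also covers short convolutions, if their buffers are counted in the state dimension.

Write $x=zy$ with $z\in S^1$, starting from $z=1$, and update by
$$
z'=\frac a{|a|}\,z,\qquad y'=|a|\,y+\frac b{z'}.
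$$
Here $a/|a|$ means $1$ if $a=0$. Then $z'y'=ax+b$. Thus each coordinate becomes a phase component $z$ followed by two real components $\Re y$ and $\Im y$. Each real component is updated by a nondecreasing function of its own old value.

For a definable set $D$, let $\mathcal T(D)$ be the space of ultrafilters on its definable subsets. Its points are called *types*. It is compact Hausdorff, and definable subsets give clopen sets. Definable maps induce continuous maps. So each initial list of components, with state space $D$, gives a system $\mathcal T(D)$ based at the type of its initial state. For the full list, the accepting states give the required clopen set.

*A real component gives an ordered extension.* Consider $\mathcal T(D\times\mathbb R)\to\mathcal T(D)$. Declare $q\le q'$ if $q,q'$ are the two projections of some type on $\{(\xi,s,s'):\xi\in D,\ s\le s'\}$. This relation is a continuous image of a compact space, so it is closed. The letters preserve it by monotonicity, and it relates only types in the same fiber.

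Suppose that $q,q'$ lie over the same type $p$. For $E\in q$ and $E'\in q'$, the projections of $E,E'$ to $D$ both belong to $p$ and hence intersect. So the sets
$$\{(\xi,s,s'):(\xi,s)\in E,\ (\xi,s')\in E'\}$$
have the finite intersection property. A type containing all of them contains either $s\le s'$ or $s'\le s$. Thus the relation is total on each fiber.

Given finitely many distinct types over $p$, cell decomposition [21] places them in distinct cells above one cell of $D$. These cells are stacked vertically, and the relation agrees with their order. It is therefore antisymmetric and transitive.

*A phase component gives two extensions.* A definable map into $S^1$ has a limit along every type, and this limit depends continuously on the type. Taking the limit of $z$ gives extensions
$$
\mathcal T(D\times S^1)\longrightarrow\mathcal T(D)\times S^1\longrightarrow\mathcal T(D).
$$
The second is circular, with $a_\sigma(p)$ the limit of $a/|a|$ along $p$.

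For the first, declare $q\le q'$ if they have the same image and are the projections of a type on triples $(\xi,z_1,z_2)$ with $\Im(z_2/z_1)\ge0$. This relation is closed. It is preserved because a letter multiplies $z_1$ and $z_2$ by the same number.

Over a point $(p,\zeta)$, both variables lie within angle $\pi/4$ of $\zeta$. On this arc, the condition says that $\Im(z_1/\zeta)\le\Im(z_2/\zeta)$. The argument for real components, applied to the coordinate $\Im(z/\zeta)$, shows that the fiber is linearly ordered.

Each of the $m+1$ coordinates contributes four extensions. ∎

### E.2 Proof of Lemma 6

The ultrafilters on $\Sigma^*$ form a compact space with an associative product [23]. We use the convention
$$
E\in UV\iff\{v:\{u:uv\in E\}\in U\}\in V.
$$
Then $q(UV)=(qU)V$, and $U\mapsto qU$ is continuous for each fixed $q$. If $E\in U$ and $E'\in V$, then $EE'\in UV$. Extensions commute with the action of ultrafilters.

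Let $p,U_0,U_\sigma$ witness that $\mathcal T$ is $\rho$-blind, and let $o'$ be the base point of the extension.

**Circular extensions.** An ultrafilter $V$ with $pV=p$ rotates the fiber over $p$ by some $\lambda(V)\in S^1$. The map $\lambda$ is continuous and multiplicative on such ultrafilters. Put
$$
\Lambda=\{V:pV=p,\ W(1,\rho+1)\in V\}.
$$
This is a compact semigroup containing every $U_\sigma U_{\sigma^{-1}}$. Its image $\lambda(\Lambda)$ is a closed subsemigroup of the circle, and hence a subgroup.

Since $\Gamma$ is perfect, each $\sigma$ is the value of a fixed word $\tau_1\cdots\tau_k$ in which every letter occurs as often as its inverse. So $\lambda(U_{\tau_1}\cdots U_{\tau_k})\in\lambda(\Lambda)$. Choose $V\in\Lambda$ that cancels this rotation. Then $U_{\tau_1}\cdots U_{\tau_k}V$ fixes the whole fiber, including $o'U_0$, and contains $W(\sigma,\rho+k+2)$.

**Ordered extensions.** The order is closed, so ultrafilters preserve it. Every nonempty compact subset of a fiber has a minimum and a maximum, by the finite intersection property.

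Take $c$ from Lemma 10. For $g,h\in\mathcal B_c$, consider the words that lead from $g$ to $h$ in $\Gamma$ while staying inside $\mathcal B_{c+\rho}$. Let $\Lambda(g,h)$ consist of the ultrafilters that contain this set of words and fix $p$. These sets are compact, and
$$
\Lambda(g,h)\Lambda(h,k)\subseteq\Lambda(g,k),\qquad U_\sigma\in\Lambda(g,g\sigma)\quad\text{if }g,g\sigma\in\mathcal B_c.
$$
The ball is connected, so every $\Lambda(g,h)$ is nonempty.

*Minimal sets.* The set $o'U_0\Lambda(1,1)$ is compact, lies over $p$, and is invariant under $\Lambda(1,1)$. By Zorn's lemma it contains a minimal nonempty closed invariant set. Fix a point $q$ of this minimal set, and put $Y_g=q\Lambda(1,g)$.

Orbits are closed and invariant, so $Y_1$ is the minimal set and is the orbit of each of its points. Consequently,
$$
y\,\Lambda(g,h)=Y_h\qquad\text{for every }y\in Y_g.\tag{2}
$$
Indeed, from $y$ one can move into $Y_1$, then to $q$, and then to any point of $Y_h$.

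Let $J_g=[\min Y_g,\max Y_g]$. The map $U_\sigma$ is monotone and sends $Y_g$ into $Y_{g\sigma}$. So these intervals satisfy the hypothesis of Lemma 10.

*Overlaps give undetected moves.* Suppose that $J_g$ and $J_h$ meet. After exchanging $g$ and $h$ if necessary, some $y\in Y_h$ lies in $J_g$.

By (2), there is $V_2\in\Lambda(g,g)$ that sends $\min Y_g$ to $\max Y_g$. It is monotone and preserves $Y_g$, so it sends all of $J_g$ to $\max Y_g$. Again by (2), choose $V_1\in\Lambda(1,h)$ with $qV_1=y$, and $V_3\in\Lambda(g,1)$ with $(\max Y_g)V_3=q$.

The product $V_1V_2V_3$ fixes $q$. The words in its first factor stay in $\mathcal B_{c+\rho}$. Those in the other two factors start at $h$ instead of $g$, so they stay in $hg^{-1}\mathcal B_{c+\rho}$. Hence $V_1V_2V_3$ contains $W(hg^{-1},\rho+3c)$.

*Generating all moves.* Let $K$ be the set of $k\in\mathcal B_{2c}$ for which some ultrafilter containing $W(k,\rho+3c)$ fixes $q$. For each overlap, $K$ contains $hg^{-1}$ or its inverse. By Lemmas 10 and 9, $K$ generates $\Gamma$ as a monoid.

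The ball $\mathcal B_{2c}$ has only finitely many subsets. So each $\sigma$ is a product of at most $c'$ elements of $K$, where $c'$ depends only on $\Gamma$ and $\Sigma$. The corresponding product of ultrafilters fixes $q$ and contains $W(\sigma,\rho+3c+2cc')$.

Finally, $q=o'U_0V$ for some $V\in\Lambda(1,1)$, and $U_0V$ contains $W(1,\rho+c)$. The extension is therefore $(\rho+3c+2cc')$-blind. ∎

### E.3 Proof of Theorem 2

*Star-freeness.* The integer points of $[-R,R]^d$, together with a rejecting sink, form an automaton for $L_R$. Suppose that $w^k$ fixes a state other than the sink, for some $k\ge1$. The action is free, so the value of $w^k$ is $1$. Since $\Gamma$ is torsion-free, the value of $w$ is also $1$, and $w$ fixes that state. The automaton is thus counter-free, and $L_R$ is star-free.

*Part 1.* Encode the letters one-hot, using $\pm1$ coordinates as in Appendix B. Then $A_\sigma$ and $B_\sigma$ are affine functions of the input, and the first block computes (1). For each coordinate $j$, it writes the bits $\operatorname{ramp}(h_{t,j}-R)$ and $\operatorname{ramp}(-h_{t,j}-R)$.

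The second block has transition $1$ and adds these $2d$ bits to its scalar state $s_t$. Its output bit is $1-\operatorname{ramp}(s_t)$, which equals $1$ exactly when no overflow has occurred. The integer $R$ enters only through biases.

*Part 2.* Let a tame diagonal SSM of state dimension $m$ recognize $L_R$. The one-point system is $1$-blind. By Lemmas 5 and 6, the system of this SSM is $\rho$-blind for
$$\rho=1+4C(m+1).$$
Let $p,U_0,U_\sigma$ be witnesses, and put $\kappa=\max_\sigma\|B_\sigma\|_\infty$. Permutation matrices preserve the norm, so $\|0\cdot g\|_\infty\le\kappa|g|$ for every $g\in\Gamma$.

Suppose that $\kappa\rho\le R$. Then $W(1,\rho)\subseteq L_R$, so $p=oU_0$ lies in the clopen accepting set.

On the other hand, fix a letter $\sigma$. The element $\sigma^{60}$ is a nonzero translation, so $\|0\cdot\sigma^k\|_\infty>R$ for some $k$. The ultrafilter $U_0U_\sigma^k$ contains the set of words with value $\sigma^k$, and all these words are rejected. Hence $p=oU_0U_\sigma^k$ lies outside the accepting set, a contradiction.

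Therefore $\kappa\bigl(1+4C(m+1)\bigr)>R$, and $m=\Omega(R)$. ∎
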